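# A short proof of second order optimality conditions for bilevel set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the second order necessary and sufficient optimality conditions of Dempe and Gadhi for finite dimensional optimistic bilevel problems. Both follow from the fact that a strict inequality on a compact set is uniform. The published statements need corrections. The approximating sets must be replaced by their closures, the unbounded case of the necessary condition holds only as an alternative, and the zero direction must be excluded from the sufficient condition. We show that these corrections are needed, and we prove the corrected theorems under weaker hypotheses. The sufficient condition also yields quadratic growth.

**Keywords** Bilevel optimization · Second order approximation · Recession cone · Second order contingent set · Support function · Quadratic growth

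**Mathematics Subject Classification (2020)** 90C46 · 49J52 · 90C30

## 1 Introduction

The optimal value function of the lower level has been a standard source of optimality conditions in bilevel programming since the work of Ye and Zhu [13]. Second order conditions based on directional derivatives are given by Mehlitz and Zemkoho [11] and by Liu et al. [9]. Dempe and Gadhi [4] treat set-valued constraints by means of support functions and of approximations in the sense of [1,6], building on Amahroq and Gadhi [2].

A second order approximation may be unbounded, and then its recession matrices enter the conditions. Luc [10] uses such matrices for approximate Hessians. Khanh and Tuan [7,8] use closures and recession cones of approximations in vector optimization. Apart from [2,4], these are the works closest to ours.

We consider the problem of [4],

$$(P):\quad \begin{cases}\text{Minimize } f(x,y)\\ \text{subject to: } 0\in F(x,y),\ y\in S(x),\end{cases}$$

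in which $S(x)$ is the set of global solutions of

$$\begin{cases}\underset{y}{\text{Minimize}}\ g(x,y)\\ \text{subject to: } 0\in G(x,y).\end{cases}$$

The data are continuous functions $f,g:E\to\mathbb R$ and set-valued mappings $F:E\rightrightarrows\mathbb R^p$, $G:E\rightrightarrows\mathbb R^q$, where $E:=\mathbb R^{n_1}\times\mathbb R^{n_2}$. Local optimality refers to the pair $u=(x,y)$.

The main results of [4] are a necessary condition (Theorem 3.6 there) and a sufficient condition (Theorem 4.2 there). Each proof selects sequences of linear forms, matrices and remainders, and extracts subsequences. It then treats bounded and unbounded matrix sequences separately, and takes a second limit in the tolerance $\varepsilon$.

We estimate all elements of the approximation at once. After one elementary lemma (Lemma 2.2), each theorem is a direct estimate of $f(u)-f(\overline u)$, with no selection from the approximation, no case distinction and no iterated limit. The Lagrangian and the parabolic test sequences are those of [4], but no result of that paper is used.

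Theorem 3.6 of [4] is false as printed (Examples 3.3 and 3.4), so we cannot prove it verbatim. We prove its part (1) with closures, which is the printed statement when the approximations are closed. We prove its part (2) as the alternative to which the argument in [4] actually leads. Remarks 3.2 and 4.3 compare the statements in detail.

Section 2 collects the definitions and proves the lemma. The necessary condition is proved in Sect. 3 and the sufficient one in Sect. 4. Section 5 specializes them to one-level problems.

## 2 Preliminaries

All spaces are finite dimensional and Euclidean. Matrices carry the trace inner product, so that $\langle Bd,d\rangle=\langle B,dd^\top\rangle$. The support function of a set-valued mapping $H$ is

$$C_H(t^*,u):=\inf_{z\in H(u)}\langle t^*,z\rangle .$$

For $\overline u\in\Omega\subset E$ and $d\in E$, the contingent cone and the second order contingent set are

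$$K(\Omega,\overline u):=\{d:\ \exists\, t_n\searrow0,\ d_n\to d \text{ with } \overline u+t_nd_n\in\Omega\},$$

$$K^2(\Omega,\overline u,d):=\{w:\ \exists\, t_n\searrow0,\ w_n\to w \text{ with } \overline u+t_nd+t_n^2w_n\in\Omega\}.$$

**Definition 2.1** [1,6] Let $\varphi$ be real-valued near $\overline u$. A set $\mathcal A\subset E$ is a *first order approximation* of $\varphi$ at $\overline u$ if, as $h\to0$,

$$\operatorname{dist}\big(\varphi(\overline u+h)-\varphi(\overline u),\ \{\langle A,h\rangle: A\in\mathcal A\}\big)=o(\|h\|).$$

If in addition $\mathcal B$ is a set of matrices with

$$\operatorname{dist}\big(\varphi(\overline u+h)-\varphi(\overline u),\ \{\langle A,h\rangle+\langle Bh,h\rangle: A\in\mathcal A,\ B\in\mathcal B\}\big)=o(\|h\|^2),\tag{2.1}$$

then $(\mathcal A,\mathcal B)$ is a *second order approximation* of $\varphi$ at $\overline u$.

By the triangle inequality, adding approximations of two functions gives an approximation of their sum.

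The recession cone $M_\infty$ of a nonempty set $M$ is the set of limits of sequences $\lambda_im_i$ with $m_i\in M$, $\lambda_i>0$ and $\lambda_i\to0$. We put

$$\widehat M:=\operatorname{cl}M\cup(M_\infty\setminus\{0\}).$$

For bounded $M$ this is just $\operatorname{cl}M$.

**Lemma 2.2** *Let $M$ and $Z$ be nonempty subsets of a Euclidean space, with $Z$ compact. Suppose that $\langle m,z\rangle<0$ for all $m\in\widehat M$ and $z\in Z$. Then there is $c>0$ such that*

$$\langle m,z'\rangle\le-c\quad\text{whenever } m\in M \text{ and } \operatorname{dist}(z',Z)\le c .$$

*Proof* Let $D$ be the closure of $\{m/(1+\|m\|):m\in M\}$, a compact subset of the closed unit ball. If $v=\lim m_i/(1+\|m_i\|)$, then $1/(1+\|m_i\|)\to1-\|v\|$. Hence $v\in M_\infty\setminus\{0\}$ when $\|v\|=1$, and $v/(1-\|v\|)\in\operatorname{cl}M$ when $\|v\|<1$.

So $\langle v,z\rangle$ is negative on the compact set $D\times Z$. Call its maximum $-2c$. Since $\|v\|\le1$, we have $\langle v,z'\rangle\le-c$ for $v\in D$ and $\operatorname{dist}(z',Z)\le c$. Take $v=m/(1+\|m\|)$ and multiply by $1+\|m\|\ge1$. □

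The ingredients of this lemma are classical. The set $D$ is a model of the cosmic closure of $M$ [12, Chap. 3]. Related uniformity statements occur in the study of support functions of unbounded sets [3] and of unbounded approximate Jacobians [5].

## 3 Second order necessary optimality conditions

Following [4], let $V(x):=\inf_y\{g(x,y):0\in G(x,y)\}$ and

$$H(x,y):=F(x,y)\times G(x,y)\times\{r\in\mathbb R: r\ge g(x,y)-V(x)\}.$$

We have $y\in S(x)$ exactly when $0\in G(x,y)$ and $g(x,y)\le V(x)$. The feasible set of $(P)$ is therefore $C:=\{u:0\in H(u)\}$. For $\overline u\in C$, set

$$J(\overline u):=\{t^*\in\mathbb R^p_+\times\mathbb R^q_+\times\mathbb R_+:\ \|t^*\|\le1,\ C_H(t^*,\overline u)=0\},$$

and for a given $t^*\in J(\overline u)$, set

$$L:=f+C_H(t^*,\cdot),\qquad C_{t^*}:=\{u\in C: C_H(t^*,u)=0\}.$$

Since $0\in H(u)$ implies $C_H(t^*,u)\le0$, we have

$$L\le f\ \text{ on } C,\qquad L=f\ \text{ on } C_{t^*},\qquad \overline u\in C_{t^*}.\tag{3.1}$$

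In [4], both $f$ and $C_H(t^*,\cdot)$ are assumed to have second order approximations. We need one only for $L$, and the sum of those two is an admissible choice.

**Theorem 3.1** *Let $\overline u$ be a local optimal solution of $(P)$, let $t^*\in J(\overline u)$, and let $(\mathcal A,\mathcal B)$ be a second order approximation of $L$ at $\overline u$. Let $d\in E$ satisfy $\langle A,d\rangle\le0$ for all $A\in\mathcal A$, and let $w\in K^2(C_{t^*},\overline u,d)$. Then some $(A,B)\in\widehat{\mathcal A\times\mathcal B}$ satisfies*

$$\langle A,w\rangle+\langle Bd,d\rangle\ge0.\tag{3.2}$$

*In particular:*

(1) *If $\mathcal A$ and $\mathcal B$ are bounded, then (3.2) holds for some $A\in\operatorname{cl}\mathcal A$ and $B\in\operatorname{cl}\mathcal B$.*

(2) *If $\mathcal A$ is bounded, then the conclusion of (1) holds, or $\langle Bd,d\rangle\ge0$ for some $B\in\mathcal B_\infty\setminus\{0\}$.*

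*Proof* Take $t_n\searrow0$ and $w_n\to w$ such that $\overline u+h_n\in C_{t^*}$, where $h_n:=t_nd_n$ and $d_n:=d+t_nw_n$. Suppose that (3.2) fails throughout $\widehat{\mathcal A\times\mathcal B}$. Apply Lemma 2.2 to $M=\mathcal A\times\mathcal B$ and $Z=\{(w,dd^\top)\}$. Since $(w_n,d_nd_n^\top)\to(w,dd^\top)$, for all large $n$ every $(A,B)\in\mathcal A\times\mathcal B$ satisfies

$$\langle A,h_n\rangle+\langle Bh_n,h_n\rangle=t_n\langle A,d\rangle+t_n^2\big(\langle A,w_n\rangle+\langle Bd_n,d_n\rangle\big)\le-ct_n^2 .$$

By (3.1) and (2.1),

$$f(\overline u+h_n)-f(\overline u)=L(\overline u+h_n)-L(\overline u)\le-ct_n^2+o(t_n^2),$$

which contradicts local optimality.

If $\mathcal A$ is bounded, each element of $(\mathcal A\times\mathcal B)_\infty$ has the form $(0,B)$ with $B\in\mathcal B_\infty$. This gives (2). It also gives (1), where $\mathcal B_\infty=\{0\}$. □

**Remark 3.2** Theorem 3.6 of [4] assumes bounded first order approximations and $\max_{A\in\mathcal A}\langle A,d\rangle=0$. The first assertion of Theorem 3.1 needs no boundedness, and only an inequality for $d$. The conclusions differ in two ways.

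- Part (1) is printed without closures, but its proof uses that limits of sequences in $\mathcal A$ and $\mathcal B$ stay in these sets.
- Part (2) is printed without the first alternative and without the vector $w$. It claims a nonzero recession matrix with $\langle Bd,d\rangle\ge0$ whenever the matrix sets for $f$ and $C_H(t^*,\cdot)$ are unbounded. Its proof, however, starts from some $w\in K^2(C_{t^*},\overline u,d)$. It produces such a matrix only when the *selected sequence* of matrices is unbounded.

The next examples show that the closures and both alternatives are needed. In all of them $n_1=n_2=p=q=1$, $g=0$, $G\equiv\{0\}$, $F(u)=\{\psi(u)\}$, $\overline u=0$ and $t^*=(\mu,0,0)$. Thus $C=\psi^{-1}(0)$ and $C_H(t^*,\cdot)=\mu\psi$. When $\mu=0$, we approximate $C_H(t^*,\cdot)$ by $(\{0\},\{0\})$.

**Example 3.3** Let $f=\psi=0$ and $\mu=0$. The bounded sets $\mathcal A=\{0\}$ and $\mathcal B=\{sI:-1\le s<0\}$ form a second order approximation of $f=L$. For $d\ne0$ and $w=0$, no element of $\mathcal A\times\mathcal B$ satisfies (3.2). So part (1) fails without closures.

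**Example 3.4** Let $f=x^2-|y|^{3/2}$, $\psi=-|y|^{3/2}$ and $\mu=1$. Then $C=C_{t^*}$ is the $x$-axis, and the origin solves $(P)$. Both $f(h)$ and $\psi(h)$ are $o(\|h\|)$ and at most $\|h\|^2$. Hence both functions have the closed, unbounded approximation $(\{0\},\{sI:s\le1\})$.

The sum of these approximations is $\mathcal A=\{0\}$, $\mathcal B=\{sI:s\le2\}$. Every element of $\mathcal B_\infty\setminus\{0\}$ is negative definite. So the printed part (2) fails, even for $d=(1,0)$, where $0\in K^2(C_{t^*},0,d)$.

**Example 3.5** Let $f=-y+\min\{|y|,x^2\}$, $\psi=y-x^2$ and $\mu=0$. Then $f=L$ vanishes on the parabola $C=C_{t^*}$, so the origin is optimal. The term $\min\{|y|,x^2\}$ is $o(\|(x,y)\|)$, and at each point it equals $sy^2$ for some $s\ge0$. We may therefore take

$$\mathcal A=\{(0,-1)\},\qquad \mathcal B=\{\operatorname{diag}(0,s):s\ge0\}.$$

The vectors $d=(1,0)$ and $w=(0,1)$ satisfy the hypotheses of Theorem 3.1. Yet $\langle A,w\rangle+\langle Bd,d\rangle=-1$ on the closed set $\mathcal A\times\mathcal B$. So the second alternative cannot be omitted either.

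## 4 Second order sufficient condition

Let $\overline u\in C$ and $t^*\in J(\overline u)$, and let $(\mathcal A,\mathcal B)$ be a second order approximation of $L$ at $\overline u$. The results of this section are trivial if $\overline u$ is isolated in $C$, so we assume that it is not.

Let $\Sigma$ be the set of unit vectors in $K(C,\overline u)$. It is the set of cluster points of $h/\|h\|$ as $h\to0$ with $h\ne0$ and $\overline u+h\in C$. Because the unit sphere is compact, $\Sigma$ is nonempty and compact, and for these $h$,

$$\operatorname{dist}(h/\|h\|,\Sigma)\to0.\tag{4.1}$$

**Theorem 4.1** *Suppose that*

(a) *$\langle A,u-\overline u\rangle\ge0$ for all $A\in\mathcal A$ and all $u\in C$ in some neighborhood of $\overline u$;*

(b) *$\langle Bd,d\rangle>0$ for all $B\in\widehat{\mathcal B}$ and $d\in\Sigma$.*

*Then there is $\kappa>0$ such that $f(u)\ge f(\overline u)+\kappa\|u-\overline u\|^2$ for all $u\in C$ near $\overline u$. In particular, $\overline u$ is a strict local optimal solution of $(P)$.*

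*Proof* By (b), Lemma 2.2 applies to $M=\mathcal B$ and $Z=\{-dd^\top:d\in\Sigma\}$ and provides $c>0$. Let $u=\overline u+h\in C$ with $h\ne0$ small. By (4.1), the matrix $-hh^\top/\|h\|^2$ lies within distance $c$ of $Z$. Hence $\langle Bh,h\rangle\ge c\|h\|^2$ for all $B\in\mathcal B$. Now (3.1), (2.1) and (a) give

$$f(u)-f(\overline u)\ge L(u)-L(\overline u)\ge c\|h\|^2-o(\|h\|^2).$$

Take $\kappa=c/2$. □

To recover the formulation of [4], assume as there that $C_H(s^*,\cdot)$ has a compact first order approximation $\mathcal A_{s^*}$ at $\overline u$ for every $s^*\in J(\overline u)$. Put

$$T^{Lin}(\overline u):=\{d\in E:\ \forall s^*\in J(\overline u)\ \exists A\in\mathcal A_{s^*} \text{ with } \langle A,d\rangle\le0\}.$$

**Corollary 4.2** *Under this additional assumption, suppose that*

(a′) *for some $\delta>0$, one has $\langle A,d\rangle\ge0$ for all $A\in\mathcal A$ and all unit vectors $d$ with $\operatorname{dist}(d,K(C,\overline u))<\delta$;*

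(b′) *$\langle Bd,d\rangle>0$ for all $B\in\widehat{\mathcal B}$ and $d\in T^{Lin}(\overline u)\setminus\{0\}$.*

*Then the conclusions of Theorem 4.1 hold.*

*Proof* By (4.1), (a′) implies (a). To obtain (b), we check that $K(C,\overline u)\subset T^{Lin}(\overline u)$. Let $\overline u+t_nd_n\in C$ with $t_n\searrow0$ and $d_n\to d$, and let $s^*\in J(\overline u)$. Since $C_H(s^*,\overline u)=0$ and $\mathcal A_{s^*}$ is compact,

$$0\ge\frac{C_H(s^*,\overline u+t_nd_n)}{t_n}\ge\min_{A\in\mathcal A_{s^*}}\langle A,d_n\rangle-o(1)\longrightarrow\min_{A\in\mathcal A_{s^*}}\langle A,d\rangle .$$

Thus $d\in T^{Lin}(\overline u)$. □

**Remark 4.3** The hypotheses of Theorem 4.2 in [4] differ from (a′) and (b′) as follows.

- Condition (a′) is imposed there on all vectors $d$, not only on unit vectors. This is stronger: since $0\in K(C,\overline u)$, it forces $\mathcal A=\{0\}$.
- Condition (b′) is printed without excluding $d=0$. It then cannot hold, because $0\in T^{Lin}(\overline u)$.
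- Condition (b′) is printed with $\mathcal B$ in place of $\operatorname{cl}\mathcal B$. Once $d=0$ is excluded, the closure is needed. In Example 3.3, replace $\mathcal B$ by $\{sI:0<s\le1\}$. All these matrices are positive definite, but $f=0$ has no strict local minimizer.

## 5 Application

The choice $g=0$, $G\equiv\{0\}$ turns $(P)$ into the one-level problem

$$(P_0):\quad\text{Minimize } f(u)\quad\text{subject to: } 0\in F(u).$$

For $t^*=(\mu^*,0,0)$ we have $L=f+C_F(\mu^*,\cdot)$. Theorems 3.1 and 4.1 then read as follows.

**Corollary 5.1** *Let $\overline u$ be feasible for $(P_0)$, let $t^*=(\mu^*,0,0)\in J(\overline u)$, and let $(\mathcal A,\mathcal B)$ be a second order approximation of $f+C_F(\mu^*,\cdot)$ at $\overline u$.*

(1) *If $\overline u$ is locally optimal, $\sup_{A\in\mathcal A}\langle A,d\rangle\le0$ and $w\in K^2(C_{t^*},\overline u,d)$, then (3.2) holds for some $(A,B)\in\widehat{\mathcal A\times\mathcal B}$.*

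(2) *If (a) and (b) of Theorem 4.1 hold, then $\overline u$ is a strict local optimal solution of $(P_0)$ with quadratic growth.*

Corollary 5.1(2) of [4] has $\mathcal A\times(\mathcal B\cup(\mathcal B_\infty\setminus\{0\}))$ in place of $\widehat{\mathcal A\times\mathcal B}$. Example 3.5 shows that this version fails.

## 6 Conclusion

After radial rescaling, the closure of an approximation and its recession directions form one compact set. A strict inequality on this set is uniform, and so it absorbs the remainder in (2.1). Applied to $\mathcal A\times\mathcal B$, this proves the corrected necessary condition of [4] without boundedness assumptions. Applied to $\mathcal B$, it proves the corrected sufficient condition together with quadratic growth.

## References

1. Allali, K., Amahroq, T.: Second order approximations and primal and dual necessary optimality conditions. Optimization **40**, 229–246 (1997)
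2. Amahroq, T., Gadhi, N.: Second order optimality conditions for an extremal problem under inclusion constraints. J. Math. Anal. Appl. **285**, 74–85 (2003)
3. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
4. Dempe, S., Gadhi, N.: Second order optimality conditions for bilevel set optimization problems. J. Glob. Optim. **47**, 233–245 (2010)
5. Jeyakumar, V., Luc, D.T.: Nonsmooth Vector Functions and Continuous Optimization. Springer, New York (2008)
6. Jourani, A., Thibault, L.: Approximations and metric regularity in mathematical programming in Banach space. Math. Oper. Res. **18**, 390–401 (1993)
7. Khanh, P.Q., Tuan, N.D.: First and second-order optimality conditions using approximations for nonsmooth vector optimization in Banach spaces. J. Optim. Theory Appl. **130**, 289–308 (2006)
8. Khanh, P.Q., Tuan, N.D.: Optimality conditions using approximations for nonsmooth vector optimization problems under general inequality constraints. J. Convex Anal. **16**, 169–186 (2009)
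9. Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439 (2025)
10. Luc, D.T.: Second order optimality conditions for problems with continuously differentiable data. Optimization **51**, 497–510 (2002)
11. Mehlitz, P., Zemkoho, A.B.: Sufficient optimality conditions in bilevel programming. arXiv:1911.01647 (2019)
12. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
13. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
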